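\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Se}{\Sigma_{e_T}}

\title{\LARGE \bf A Sharp Quadratic Approximation of the Absolute-Error Chance Constraint in Open-Loop Control of Linear Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In open-loop stochastic minimum-energy control (SMEC) of a linear Gaussian system, a natural requirement is that the terminal state be within distance $\epsilon$ of the target with probability at least $1-\delta$. We determine how far this constraint can be from a quadratic one. Whenever it holds strictly at zero mean error, the set of admissible mean errors lies between an ellipsoid and its dilation by $\sqrt2$, for every dimension, covariance, $\epsilon$ and $\delta$. The ellipsoid has shape matrix $\alpha I+\beta\Se$, where $\Se$ is the terminal covariance, and it gives a safe control of Gramian form. The factor $\sqrt2$ is optimal over all ellipsoids. It is approached in dimension two as $\delta\to1$, the regime of obstacle avoidance. As $\delta\to0$, we show that no factor below $2/\sqrt3$ is possible in general, and that no finite factor is possible with $\beta\ge0$.
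\end{abstract}

\section{Introduction}
The SMEC problem seeks the cheapest open-loop input that brings the state of a noisy linear system close to a target at time $T$. Sharma and Katewa \cite{sk} showed that several notions of closeness lead to a quadratically-constrained quadratic program (QCQP), and solved it through a stochastic Gramian. Their one exception is the chance constraint on the absolute error, $\PP\{\|e_T\|\le\epsilon\}\ge1-\delta$. This is the constraint that arises when the tolerance is a physical distance.

Earlier work replaces this constraint by sufficient conditions. In \cite{sk}, the mean error is confined to a Euclidean ball or a Mahalanobis ellipsoid. Euclidean balls based on quantiles of the noise are used in \cite{sk2,yt}. Safe approximations of more general conic and quadratic chance constraints are developed in \cite{bn,csw,dn}. For two-sided linear constraints, \cite{lbv} gives conic approximations with a guaranteed loss in the risk level. On the geometric side, the set of admissible mean errors is symmetric and convex \cite{prekopa}. John's theorem \cite{john} therefore places it within a factor $\sqrt n$ of an ellipsoid, where $n$ is the state dimension.

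We ask how well the \emph{best} single quadratic constraint describes this set. We are not aware of an earlier bound that is uniform in the dimension, the covariance and the risk level. The difficulty is that the set can be arbitrarily thin or small. A tail estimate that loses any fixed factor in probability can then discard all of it.

This paper makes three contributions. First, under strict feasibility, we show that the factor $\sqrt2$ is always achieved by a shape matrix $\alpha I+\beta\Se$. Such combinations are classical for approximating Minkowski sums and differences of two ellipsoids \cite{kv}, whereas our result concerns the exact Gaussian probability. Second, we deduce two-sided energy bounds for reaching a target and for avoiding an obstacle centered at the uncontrolled mean. Third, we prove that the factor $1$ occurs only for isotropic $\Se$, and that $\sqrt2$ cannot be improved uniformly in $\delta$. For small $\delta$ we obtain the lower bound $2/\sqrt3$, and we show that Euclidean balls and Mahalanobis ellipsoids lose an unbounded factor as $\delta\to0$.

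\noindent\emph{Notation}: $\|\cdot\|$ is the Euclidean norm and $\mathbf e_i$ is the $i$th unit vector. $Z$ is a standard normal variable with distribution function $\Phi$. We write $v_+=\max\{v,0\}$, and $*$ for convolution on $[0,\infty)$. The relation $V\le_{\rm st}V'$ means $\PP\{V\le v\}\ge\PP\{V'\le v\}$ for all $v$. For $D\succ0$, let $\E_D\triangleq\{\mu:\mu^\top D^{-1}\mu\le1\}$. Finally, $R\triangleq I_1/I_0$, where $I_0,I_1$ are modified Bessel functions of the first kind.

\section{Problem Formulation}
As in \cite{sk}, the system is
\begin{equation}
x(t+1)=Ax(t)+Bu(t)+w(t),
\end{equation}
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The vectors $x(0)\sim\mathcal N(0,\Sigma_0)$ and $w(t)\sim\mathcal N(0,\Sigma)$ are independent, and $\Sigma\succ0$. Let $u_T$ stack $u(T-1),\dots,u(0)$. For an input weight $Q_0\succ0$, define
\begin{gather*}
C_T\triangleq[B\ \ AB\ \cdots\ A^{T-1}B],\qquad Q_T\triangleq I_T\otimes Q_0,\\
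W_T\triangleq C_TQ_T^{-1}C_T^\top .
\end{gather*}
The error $e_T=x(T)-x_f$ has mean $C_Tu_T-x_f$. Its covariance $\Se\succ0$ does not depend on $u_T$.

\subsection{Chance Constraint on Absolute Error}
Fix $\epsilon>0$ and $0<\delta<1$, and let $\xi\sim\mathcal N(0,\Se)$. The set of admissible mean errors is
\[
\K\triangleq\{\mu\in\mathbb R^n:\PP\{\|\mu+\xi\|\le\epsilon\}\ge1-\delta\}.
\]
The chance-constrained SMEC problem is
\begin{equation}
J_T^*(x_f)\triangleq\inf\{u_T^\top Q_Tu_T: C_Tu_T-x_f\in\K\}.
\label{eq:smec}
\end{equation}
We assume throughout that
\begin{equation}
\PP\{\|\xi\|\le\epsilon\}>1-\delta .
\label{eq:strict}
\end{equation}
We say that $D\succ0$ \emph{achieves the factor} $\kappa$ if $\E_D\subseteq\K\subseteq\kappa\E_D$.

\subsection{Quantile Representation}
Rotate the coordinates and divide all lengths by $\sqrt{2\lambda_{\max}(\Se)}$. We may then assume
\begin{equation}
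\Se=\tfrac12\operatorname{diag}(\omega_i),\qquad 1=\omega_1\ge\dots\ge\omega_n>0.
\label{eq:norm}
\end{equation}
With $s_i\triangleq\mu_i^2$, we have for $z>-1$
\begin{equation}
\mathbb E\,e^{-z\|\mu+\xi\|^2}=\prod_i\frac{e^{-s_iz/(1+\omega_iz)}}{\sqrt{1+\omega_iz}} .
\label{eq:laplace}
\end{equation}
Thus $\|\mu+\xi\|^2$ has the law of $\|\xi\|^2+N_s$, with $N_s$ independent of $\xi$. Here $N_s$ is a compound Poisson sum which contains, for each $i$, a Poisson$(s_i/\omega_i)$ number of exponential variables of mean $\omega_i$ (cf.\ \cite{siegel}).

Let $F(s,\rho)\triangleq\PP\{\|\mu+\xi\|^2\le\rho\}$ and $f\triangleq\partial_\rho F$. Symmetrizing the Gaussian likelihood ratio gives
\begin{equation}
F=e^{-\sum_i s_i/\omega_i}\,\mathbb E\Big[\prod_i\cosh\frac{2\sqrt{s_i}\,\xi_i}{\omega_i};\ \|\xi\|^2\le\rho\Big].
\label{eq:entire}
\end{equation}
Hence $F$ is entire in $s$ and smooth for $\rho>0$, where also $f>0$. The equation $F(s,q(s))=1-\delta$ defines a smooth quantile function $q$ on $\mathbb R_+^n$, and
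\[
\mu\in\K\iff q(s)\le\epsilon^2.
\]
Let $\phi_i$ be the exponential density of mean $\omega_i$. Differentiating \eqref{eq:laplace} gives $\partial_{s_i}F=-f*\phi_i$, so
\begin{equation}
q_i\triangleq\frac{\partial q}{\partial s_i}=\frac{f*\phi_i}{f}\Big|_{\rho=q(s)}>0.
\label{eq:grad}
\end{equation}
Condition \eqref{eq:strict} says that $q(0)<\epsilon^2$. By \eqref{eq:grad}, it excludes only the cases $\K=\emptyset$ and $\K=\{0\}$. We write $p(y)\triangleq q(y\mathbf e_1)$ for the quantile along the noisiest axis. It increases to infinity, so there is a unique $L>0$ with $p(L)=\epsilon^2$.

\section{Quadratic Approximation of the Chance Constraint}
We first confine the gradient of $q$ to a fixed polygon. This reduces the problem to a planar one, whose two coordinates are a mean error along the noisiest axis and a deterministic addition to the squared error. Define
\[
\mathcal P\triangleq\{(a,b)\in\mathbb R_+^2: 2a+b\le2,\ a+b\le\tfrac32,\ b\le\tfrac54\}.
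\]
Its nonzero vertices are $(1,0)$, $(\frac12,1)$, $(\frac14,\frac54)$ and $(0,\frac54)$.

\begin{lemma}[\emph{Gradient Bounds}]\label{lem:grad}
For every $s\in\mathbb R^n_+$ and every $i$, the numbers
\[
a_i\triangleq\omega_iq_i/q_1,\qquad b_i\triangleq(1-\omega_i)q_i
\]
satisfy $a_i+b_i\ge1$ and $(a_i,b_i)\in\mathcal P$.
\end{lemma}
\begin{proof}
If $\omega_i=1$, then $(a_i,b_i)=(1,0)$. Otherwise, let $d=1/\omega_i-1>0$ and define
\[
g(\rho)\triangleq e^\rho f(s,\rho),\quad G\triangleq g*1,\quad U\triangleq g*e^{-d\rho}.
\]
By \eqref{eq:grad}, at $\rho=q(s)$ we have
\begin{equation}
q_1=G/g,\qquad a_i=U/G,\qquad b_i=dU/g .
\label{eq:ab}
\end{equation}

Since all $\omega_j\le1$, the density of $\mu+\xi$ at $v$, multiplied by $e^{\|v\|^2}$, is log-concave in $v$. The value $G(\rho)$ is the integral of this product over $\|v\|^2\le\rho$, a condition that is convex in $(v,\rho)$. Marginals of log-concave functions are log-concave \cite{prekopa}, so $G$ is log-concave. With $\tau\triangleq g(\rho)/G(\rho)$, this gives
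\begin{equation}
G(\rho-v)\le G(\rho)e^{-\tau v},\qquad 0\le v\le\rho.
\label{eq:tangent}
\end{equation}
Integration by parts yields $U=G-d\,(G*e^{-d\rho})\ge G\tau/(\tau+d)$. By \eqref{eq:ab}, this is $a_i+b_i\ge1$.

For the second claim, we separate $\xi_1^2+\xi_i^2$ from the other terms of $\|\xi\|^2+N_s$. This gives $g=g_\circ*\varrho$, where $\varrho$ is a positive measure without atoms in $(0,\infty)$ and
\[
g_\circ\triangleq\rho^{-1/2}*(\rho^{-1/2}e^{-d\rho}).
\]
Define $G_\circ,U_\circ$ from $g_\circ$ as above, and let $r=d\rho/2$. Substituting $v=\rho(1-\cos\varphi)/2$ in the convolutions gives
\begin{align*}
g_\circ&=\pi e^{-r}I_0(r),\\
G_\circ&=2\rho^{1/2}*(\rho^{-1/2}e^{-d\rho})=\pi\rho e^{-r}(I_0(r)+I_1(r)),\\
U_\circ&=\rho^{-1/2}*(2\rho^{1/2}e^{-d\rho})=\pi\rho e^{-r}(I_0(r)-I_1(r)).
\end{align*}
Write $R=R(r)\in(0,1)$. By Lemma~\ref{lem:bessel} in the Appendix,
\begin{align*}
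a_\circ&\triangleq\frac{U_\circ}{G_\circ}=\frac{1-R}{1+R},\\
b_\circ&\triangleq\frac{dU_\circ}{g_\circ}=2r(1-R)\le\frac{2R(2-R^2)}{1+R}.
\end{align*}
It follows that $2a_\circ+b_\circ\le2$ and $a_\circ+b_\circ\le1+2R(1-R)\le\frac32$. Also $b_\circ\le\frac54$, because $8R^3-11R+5\ge5-\frac{22}{3}\sqrt{11/24}>0$. Thus $(a_\circ,b_\circ)\in\mathcal P$ at every positive argument.

Finally, $1/a_i$ and $1/b_i$ are the averages of $1/a_\circ(\rho-v)$ and $1/b_\circ(\rho-v)$ under the probability measure $U_\circ(\rho-v)\varrho(dv)/U(\rho)$ on $[0,\rho)$. By Jensen's inequality, $(a_i,b_i)$ is coordinatewise at most the average of $(a_\circ,b_\circ)$. Hence it lies in $\mathcal P$.
\end{proof}

Given $X,Y>0$, we now define
\begin{gather*}
D_i\triangleq\omega_iX+(1-\omega_i)Y,\qquad \theta_i\triangleq\omega_iX/D_i,\\
\ell(s)\triangleq\sum_i\frac{s_i}{D_i},\qquad\theta\triangleq\sum_i\frac{\theta_is_i}{D_i}.
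\end{gather*}
The candidate ellipsoid is $\{\ell(s)\le1\}$.

\begin{lemma}[\emph{Reduction to the Plane}]\label{lem:plane}
Let $s\in\mathbb R^n_+$.
\begin{enumerate}
\item[(i)] There are $a,b\ge0$ with $a+b=\ell(s)$ and $p(Xa)+Yb\le q(s)$.
\item[(ii)] If $\ell(s)=1$, then $q(s)\le p(Xa)+Yb$ for some $(a,b)\in\mathcal P$. If also $\theta\ge\frac13$, we can take $b\le1$.
\item[(iii)] If $\ell(s)=1$, then $q(s)\le p\big(-\log\Phi(-\sqrt{2X\theta})\big)+Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{lem:grad}, at every point we have
\[
D_iq_i=Xq_1a_i+Yb_i\ge\min\{Xq_1,Y\}.
\]
For $\eta>0$, minimize $q(s')+Yb+\eta\sum_{i\ge2}s_i'$ over $s',b\ge0$ with $\ell(s')+b=\ell(s)$. If $s_i'>0$ for some $i\ge2$, then trading part of $s_i'$ for either $s_1'$ or $b$ lowers the objective. Hence the minimizer has the form $s'=Xa\mathbf e_1$. Compare it with $(s,0)$ and let $\eta\to0$.

(ii) We have $0<\theta\le1$. If $\theta=1$, then $s$ is supported where $\omega_i=1$, so $q(s)=p(X)$ and we take $(a,b)=(1,0)$. Otherwise, let $(a,b)$ maximize $a^\theta b^{1-\theta}$ over $\mathcal P$. The optimality condition is
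\begin{equation}
\frac{\theta a'}{a}+\frac{(1-\theta)b'}{b}\le1\quad\text{for all }(a',b')\in\mathcal P.
\label{eq:opt}
\end{equation}
Checking the vertices shows that $(a,b)=(\theta,2-2\theta)$ for $\theta\ge\frac12$, and $(a,b)=(\frac12,1)$ for $\frac13\le\theta\le\frac12$. In both cases $b\le1$.

Apply \eqref{eq:opt} to $(a_i,b_i)$. The Cauchy--Schwarz inequality gives
\[
1\le\frac{a\,\theta_i^2}{\theta\,a_i}+\frac{b\,(1-\theta_i)^2}{(1-\theta)\,b_i},
\]
where the last term is omitted if $\omega_i=1$. Multiplying by $D_iq_i$, we get
\[
D_iq_i\le\frac{\theta_i}{\theta}\,aXq_1+\frac{1-\theta_i}{1-\theta}\,bY .
\]
Multiplying by $s_i/D_i$ and summing gives $\sum_is_iq_i\le aXq_1+bY$, wherever the gradient is evaluated. Therefore $q((1-\lambda)s+\lambda Xa\mathbf e_1)+\lambda Yb$ is nondecreasing in $\lambda\in[0,1]$. Its endpoint values give the claim.

(iii) For $z<1$ we have $(1-\omega_iz)/D_i=\theta_i(1-z)/X+(1-\theta_i)/Y$. Convexity of $v\mapsto1/v$ then gives
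\[
\sum_i\frac{s_i}{1-\omega_iz}\le\frac{X\theta}{1-z}+Y(1-\theta).
\]
Apply Lemma~\ref{lem:dom} in the Appendix with $y=X\theta$ and $c=Y$. Adding the independent variable $\|\xi\|^2$ to both sides preserves the stochastic order, and the claim follows by taking quantiles.
\end{proof}

It remains to choose $X$ and $Y$. Let $(y^*,c^*)$ maximize $y^3c^5$ over the convex hull of the compact set
\[
\mathcal S\triangleq\{(y,c)\in\mathbb R_+^2:p(y)+c\le\epsilon^2\}.
\]
Put $X_0\triangleq4y^*/3$ and $Y_0\triangleq4c^*/5$. In these units the maximizer is $(\frac34,\frac54)$, at the height of the top edge of $\mathcal P$. We take
\begin{equation}
(X,Y)\triangleq
\begin{cases}
(X_0,Y_0),&X_0\le L,\\[1mm]
\Big(L,\ \displaystyle\max_{0\le y\le L}\frac{\epsilon^2-p(y)}{2-y/L}\Big),&X_0>L.
\end{cases}
\label{eq:XY}
\end{equation}
This choice uses only the scalar function $p$.

\begin{theorem}[\emph{Universal Quadratic Approximation}]\label{thm:main}
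Let $n\ge1$, $\Se\succ0$, $\epsilon>0$ and $0<\delta<1$ satisfy \eqref{eq:strict}. With $X,Y$ from \eqref{eq:XY}, define, in the original coordinates,
\begin{equation}
D\triangleq\underbrace{2Y\lambda_{\max}(\Se)}_{\alpha}I+\underbrace{2(X-Y)}_{\beta}\Se .
\label{eq:D}
\end{equation}
Then $D\succ0$ and $\E_D\subseteq\K\subseteq\sqrt2\,\E_D$.
\end{theorem}
\begin{proof}
Under \eqref{eq:norm}, we have $D=\operatorname{diag}(D_i)\succ0$ and $\mu^\top D^{-1}\mu=\ell(s)$. Define
\[
h(a)\triangleq(\epsilon^2-p(Xa))/Y,
\]
so that $p(Xa)+Yb\le\epsilon^2$ is equivalent to $b\le h(a)$. The function $h$ is strictly decreasing, with $h(L/X)=0$ and $h(1)\ge0$. By Lemma~\ref{lem:profile}(i), it is a concave function of $\sqrt a$.

\emph{1. Outer inclusion.} Optimality of $(y^*,c^*)$ gives
\begin{equation}
y/X_0+c/Y_0\le2\quad\text{on }\mathcal S.
\label{eq:support}
\end{equation}
Hence $h(a)\le2-a$ on $[0,L/X]$ when $X_0\le L$. When $X_0>L$, the same bound holds by the definition of $Y$. If $q(s)\le\epsilon^2$, Lemma~\ref{lem:plane}(i) gives $a,b\ge0$ with $b\le h(a)$ and $\ell(s)=a+b$. Thus $\ell(s)\le2$.

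For the inner inclusion, it suffices by \eqref{eq:grad} to show that $\ell(s)=1$ implies $q(s)\le\epsilon^2$. Call $a\in[0,L/X]$ a \emph{contact} if $h(a)=2-a$. If $a^+\in[\frac34,1)$ is a contact, then $h(a^+)\ge1$ and $1-\sqrt{a^+}\le\frac14$. Concavity in $\sqrt a$ therefore gives
\begin{equation}
h(a)\ge h(a^+)\frac{1-\sqrt a}{1-\sqrt{a^+}}\ge2(1-a),\quad a^+\le a\le1.
\label{eq:right}
\end{equation}
Note also that $(y^*,c^*)$ is a convex combination of points of $\mathcal S$ at which \eqref{eq:support} is an equality.

\emph{2. Inner inclusion when $X_0\le L$.} By the last observation, there are contacts $a^-\le\frac34\le a^+\le2$. For $a\le a^-$ we have $h(a)\ge\frac54$. For $a^-\le a\le a^+$, concavity gives
\[
h(a)\ge2-a-(\sqrt a-\sqrt{a^-})(\sqrt{a^+}-\sqrt a)\ge\tfrac32-a .
\]
Together with \eqref{eq:right}, this shows that $b\le h(a)$ on $\mathcal P$. Lemma~\ref{lem:plane}(ii) gives $q(s)\le\epsilon^2$.

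\emph{3. Inner inclusion when $X_0>L$.} Now $X=L$ and $h(1)=0$. On $[0,L]$, write
\[
\frac{\epsilon^2-p(y)}{2-y/L}=\frac{\epsilon^2-p(y)}{2-y/X_0}\cdot\frac{2-y/X_0}{2-y/L}.
\]
The first factor attains its maximum $Y_0$ at some $y\ge y^*>\frac34L$, and the second factor is increasing. Hence there is a contact $a^+=\frac34+\sigma$ with $0<\sigma<\frac14$. In particular, $h\ge1$ on $[0,a^+]$. With \eqref{eq:right}, this gives $b\le h(a)$ at all points of $\mathcal P$ with $b\le1$.

The other points of $\mathcal P$ have $a<\frac12$ and $b\le\frac54$. Thus Lemma~\ref{lem:plane}(ii) finishes the proof unless
\begin{equation}
\theta<\tfrac13\quad\text{and}\quad h(\tfrac12)<\tfrac54 .
\label{eq:left}
\end{equation}
We show that \eqref{eq:left} forces $L>6$. Since $h(a^+)=\frac54-\sigma$, Lemma~\ref{lem:profile}(ii) with $y_0=L/2$ gives
\[
\frac{4\sigma}{5}>\frac{h(\frac12)-h(a^+)}{h(\frac12)-h(1)}\ge\Big(\frac{e^{L(1/4+\sigma)}-1}{e^{L/2}-1}\Big)^2 .
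\]
The right side decreases in $L$, because $v/(1-e^{-Lv})$ increases in $v$. For $L\le6$ it is therefore at least
\[
\Big(\frac{e^{3/2+6\sigma}-1}{e^3-1}\Big)^2\ge\frac{e^{12\sigma}}{(e^{3/2}+1)^2}\ge\frac{12e\,\sigma}{31}>\sigma,
\]
which is a contradiction. Hence $\zeta\triangleq\sqrt{2L/3}>2$. The standard lower bound on the normal tail gives
\[
\Phi(-\zeta)\ge\frac{\zeta e^{-\zeta^2/2}}{(1+\zeta^2)\sqrt{2\pi}}\overset{(a)}{\ge}e^{-9\zeta^2/8}=e^{-3L/4},
\]
where $(a)$ holds because $\zeta e^{5\zeta^2/8}/(1+\zeta^2)$ increases for $\zeta\ge2$ and exceeds $4$ at $\zeta=2$. Since $\sqrt{2X\theta}<\zeta$ and $h(\frac34)\ge1$, Lemma~\ref{lem:plane}(iii) yields
$q(s)\le p(3L/4)+Y\le\epsilon^2$.
\end{proof}

An ellipsoidal tolerance $e_T^\top\Omega e_T\le\epsilon^2$, with $\Omega\succ0$, is covered by applying the theorem to $\Omega^{1/2}e_T$. The shape matrix is then $\alpha\Omega^{-1}+\beta\Se$.

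\subsection{Consequences for Minimum-Energy Control}
Let $J_T^D(x_f)$ be the optimal cost of the QCQP obtained by replacing $\K$ with $\E_D$ in \eqref{eq:smec}. Its solution is $u_T=0$ if $x_f\in\E_D$. If $x_f\notin\E_D$ and the QCQP is strictly feasible, the KKT conditions give, as in \cite[Theorem 1]{sk},
\[
u_T=Q_T^{-1}C_T^\top\Big(W_T+\frac{\alpha I+\beta\Se}{\nu}\Big)^{-1}x_f ,
\]
where $\nu>0$ makes the constraint active. The same pair $(\alpha,\beta)$ serves all $B$, $Q_0$ and $x_f$.

We also consider the nonconvex problem of avoiding a ball centered at the uncontrolled mean:
\[
J_T^{\rm av}\triangleq\inf\{u_T^\top Q_Tu_T:\PP\{\|x(T)\|\le\epsilon\}<1-\delta\}.
\]
Here $1-\delta$ is the tolerated collision probability, so the relevant values of $\delta$ are close to $1$.

\begin{proposition}[\emph{Energy Bounds}]
Assume \eqref{eq:strict}, and let $D$ be given by \eqref{eq:D}. Every feasible input of the QCQP satisfies the chance constraint, and
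\[
J_T^*(x_f)\le J_T^D(x_f)\le\tfrac12J_T^*(\sqrt2\,x_f),
\]
where infeasible problems have cost $+\infty$. If $B\ne0$, then also
\[
1\le\lambda_{\max}(D^{-1}W_T)\,J_T^{\rm av}\le2 .
\]
\end{proposition}
\begin{proof}
Feasibility and the first inequality follow from $\E_D\subseteq\K$. If $C_Tu_T-\sqrt2x_f\in\K$, then $C_Tu_T/\sqrt2-x_f\in\E_D$, which gives the second. The largest value of $(C_Tu_T)^\top D^{-1}C_Tu_T$ at energy $J$ is $J\lambda_{\max}(D^{-1}W_T)$. To leave $\K$, a value above $1$ is necessary and a value above $2$ is sufficient.
\end{proof}

The first bound compares costs at two different targets. A ratio bound at the same target is impossible in general, since $J_T^*=0<J_T^D$ on $\K\setminus\E_D$.

\subsection{Fundamental Limits on Quadratic Approximation}
The following limits apply to arbitrary shape matrices, except in part (iv).

\begin{theorem}[\emph{Optimality of the Factor}]\label{thm:sharp}
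Consider instances that satisfy \eqref{eq:strict}.
\begin{enumerate}
\item[(i)] The factor $1$ is achievable if and only if $\Se$ is a multiple of $I$.
\item[(ii)] Let $\kappa<\sqrt2$. For every $\delta$ close enough to $1$, there is an instance with $n=2$ in which no matrix achieves $\kappa$.
\item[(iii)] Let $\kappa<2/\sqrt3$. The same conclusion holds for every small enough $\delta$.
\item[(iv)] Let $\kappa<\infty$. For every small enough $\delta$, there is an instance with $n=2$ in which no matrix $\alpha I+\beta\Se\succ0$ with $\beta\ge0$ achieves $\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $\Se$ is a multiple of $I$, then $\K$ is a ball. Conversely, assume \eqref{eq:norm} with $\omega_n<1$, and suppose $\K=\E_H$. Since $\K$ is invariant under sign changes of the coordinates, $H$ is diagonal. Consider the line
\[
s=s_1\mathbf e_1+s_n\mathbf e_n,\qquad s_1/H_{11}+s_n/H_{nn}=1 .
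\]
We have $F(s,\epsilon^2)=1-\delta$ on its nonnegative segment, and hence on the whole line by analyticity. The expectation in \eqref{eq:entire} is bounded in absolute value by $e^{C\sqrt{\|s\|}}$ for a constant $C$. So the affine function $s_1+s_n/\omega_n$ must be constant on the line. Since $q$ is constant on the segment, we get $q_n=q_1/\omega_n$ there, that is, $a_n=1$. But $b_n>0$, which contradicts $2a_n+b_n\le2$.

For the other parts, take $A=0$ and $\Se=\Sigma=\operatorname{diag}(1,\eta^2)$ with $0<\eta<1$. As $\eta\to0$, the probability in the definition of $\K$ tends to
\[
\PP\{(\mu_1+Z)^2+\mu_2^2\le\epsilon^2\}.
\]
We use strict inequalities for this limit at finitely many points, including the origin. They persist for small $\eta$, and the one at the origin gives \eqref{eq:strict}. Fix $0<k<1$ and suppose that $H$ achieves $\kappa$. In each case we rescale the axes to coordinates $v$ and write $\mu^\top H^{-1}\mu=v^\top Mv$.

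(ii) Let $\epsilon=1$, $1-\delta=e^{-\zeta^2/2}$ and $\mu=(\zeta v_1,v_2)$, with $\zeta\to\infty$. The limiting probability is $0$ for $|v_2|>1$, and is $\exp(-v_1^2\zeta^2/2+O(\zeta))$ for $|v_2|<1$. Hence $v=0$ and $v=(k,\pm k)$ are strictly admissible for large $\zeta$, while $(1/k,0)$ and $(0,1/k)$ are not admissible. It follows that $M_{11},M_{22}>k^2$. Averaging over the sign gives
\[
\kappa^2\ge k^2(M_{11}+M_{22})>2k^4 .
\]
For $k$ close to $1$, this contradicts $\kappa<\sqrt2$.

(iii) Let $\epsilon=\zeta+1$, $\delta=\Phi(-\zeta)$ and $\mu=(v_1,\sqrt{2\zeta}\,v_2)$, with $\zeta\to\infty$. Then
\[
r\triangleq\sqrt{\epsilon^2-\mu_2^2}=\zeta+1-v_2^2+O(1/\zeta).
\]
The limiting miss probability lies between $\Phi(|v_1|-r)$ and $2\Phi(|v_1|-r)$. Thus, for large $\zeta$, a fixed $v$ is strictly admissible if $|v_1|+v_2^2<1$, and is not admissible if $|v_1|+v_2^2>1$. The points $(k,0)$ and $(0,k)$ give $M_{11},M_{22}\le\kappa^2/k^2$. The points $(\frac1{2k},\pm\frac1{\sqrt2k})$ give
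\[
1<\frac{M_{11}}{4k^2}+\frac{M_{22}}{2k^2}\le\frac{3\kappa^2}{4k^4}.
\]
For $k$ close to $1$, this contradicts $\kappa<2/\sqrt3$.

(iv) In the instance of (iii), $v=(2,0)$ is not admissible and $v=(0,\frac12)$ is admissible. If $H=\alpha I+\beta\Se$ with $\beta\ge0$, then $H_{22}\le H_{11}<4$. Hence $\kappa^2\ge\zeta/(2H_{22})>\zeta/8$, which fails for large $\zeta$.
\end{proof}

Part (iv) covers all centered Euclidean balls and Mahalanobis ellipsoids, however their radii are tuned. It therefore applies to the surrogates of \cite{sk,sk2,yt}.

\section{Illustrative Example}
We illustrate the sign of $\beta$ by a direct calculation. Let $n=2$, assume \eqref{eq:norm} with $\omega_2<1$, and set $\rho=q(0)$. The formulas in the proof of Lemma~\ref{lem:grad} give
\[
q_1(0)=\rho(1+R(r)),\qquad q_2(0)=\rho(1-R(r))/\omega_2,
\]
where $r=(1/\omega_2-1)\rho/2$. When the slack $\Delta\triangleq\epsilon^2-\rho$ tends to zero, the chance constraint is, to first order,
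\[
q_1(0)\mu_1^2+q_2(0)\mu_2^2\le\Delta .
\]
The set $\mathcal S/\Delta$ tends to a triangle, and \eqref{eq:XY} gives $X\sim\Delta/(2q_1(0))$ and $Y\sim\Delta/2$.

Now take $\delta=0.05$ and let $\omega_2\to0$. Then $q_1(0)\to\Phi^{-1}(0.975)^2\approx3.84$, and $q_2(0)\to1$ because $1-R(r)\sim1/(2r)$. A squared mean error along the noisy axis thus uses about $3.84$ times as much slack as one along the quiet axis, and $\beta<0$. The Mahalanobis weight ranks the two axes in the opposite order.

\section{Conclusion}
For open-loop control of linear Gaussian systems, a strictly feasible absolute-error chance constraint is within a factor $\sqrt2$ of one quadratic constraint. This is the best constant that is valid for all risk levels. We have not determined the best constant when only small $\delta$ is allowed. By Theorems~\ref{thm:main} and~\ref{thm:sharp}, it lies between $2/\sqrt3$ and $\sqrt2$.

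\appendix
The first lemma shows that the approximation $R(2-R^2)/(1-R^2)$ to the von Mises concentration parameter, proposed in \cite{bdgs}, is an upper bound.

\begin{lemma}[\emph{Bessel Ratio}]\label{lem:bessel}
For $r>0$ and $R=R(r)$, we have $r(1-R^2)\le R(2-R^2)$.
\end{lemma}
\begin{proof}
Let $V\triangleq R(2-R^2)-r(1-R^2)$. The Riccati equation $R'=1-R^2-R/r$ reads $rR'=R(1-R^2)-V$. Substituting it in the derivative of $V$ gives
\[
rV'=R^5-(1-R^2+2rR)V .
\]
Thus $V'>0$ wherever $V<0$. Since $V(0)=0$, we conclude that $V\ge0$.
\end{proof}

\begin{lemma}[\emph{Quantile Along the Noisiest Axis}]\label{lem:profile}
(i) The function $v\mapsto p(v^2)$ is convex. (ii) For each $y_0\ge0$, the ratio
\[
\frac{p(y)-p(y_0)}{(e^{y-y_0}-1)^2}
\]
is nonincreasing in $y>y_0$.
\end{lemma}
\begin{proof}
(i) By \cite{prekopa}, $\PP\{\|\mu+\xi\|^2\le\rho\}$ is log-concave in $(\mu,\rho)$. Its superlevel set at $1-\delta$ is therefore convex, and this set is the epigraph of the quantile as a function of $\mu$.

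(ii) Let $g_y,G_y,\tau_y$ be the functions of $\rho$ from the proof of Lemma~\ref{lem:grad}, for $s=y\mathbf e_1$. By \eqref{eq:laplace}, the Laplace transform of $G_y$ depends on $y$ only through the factor $e^{-y+y/z}$. Hence $\partial_yG_y=-G_y+G_y*1$, and \eqref{eq:tangent} gives
\[
\partial_y\tau_y=\partial_\rho\frac{G_y*1}{G_y}=1-\tau_y\frac{G_y*1}{G_y}\ge0 .
\]
By \eqref{eq:ab}, $p'(v)=1/\tau_v(p(v))$. Therefore
\[
y-y_0\le\int_{y_0}^y\tau_y(p(v))\,p'(v)\,dv=\log\frac{G_y(p(y))}{G_y(p(y_0))}.
\]
Next, separating the term $\xi_1^2$ shows that $G_y$ is the convolution of $\sqrt\rho$ with a positive measure. Since $\sqrt\rho-\sqrt{(\rho-v)_+}\le v/\sqrt\rho$ for $\rho>0$ and $v\ge0$, we get $G_y(\rho)-G_y(\rho-v)\le2v\,g_y(\rho)$. Taking $\rho=p(y)$ and $v=p(y)-p(y_0)$, we obtain
\[
e^{-(y-y_0)}\ge\frac{G_y(p(y_0))}{G_y(p(y))}\ge1-\frac{2(p(y)-p(y_0))}{p'(y)} .
\]
Thus $p'(y)/(p(y)-p(y_0))\le2/(1-e^{-(y-y_0)})$. The right side is the logarithmic derivative of $(e^{y-y_0}-1)^2$, which proves the claim.
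\end{proof}

The last lemma uses two classical facts about a standard Gaussian vector $\mathbf Z$. First, Ehrhard's inequality \cite{ehrhard} implies that $v\mapsto\Phi^{-1}(\PP\{\psi(\mathbf Z)\le v\})$ is concave for every convex function $\psi$. This consequence is also used for deviation bounds in \cite{pv}. Second, the Neyman--Pearson lemma gives, for every Borel set $\mathcal A$ and vector $\mu$,
\begin{equation}
\PP\{\mathbf Z+\mu\in\mathcal A\}\le\Phi\big(\Phi^{-1}(\PP\{\mathbf Z\in\mathcal A\})+\|\mu\|\big).
\label{eq:np}
\end{equation}

\begin{lemma}[\emph{Stochastic Domination}]\label{lem:dom}
Let $s\in\mathbb R_+^n\setminus\{0\}$, $y>0$ and $c\ge0$ satisfy
\[
\sum_i\frac{s_i}{1-\omega_iz}\le\frac y{1-z}+c\quad\text{for all }z<1 .
\]
Then $N_s\le_{\rm st}N_{y'\mathbf e_1}+c$, where $y'=-\log\Phi(-\sqrt{2y})$.
\end{lemma}
\begin{proof}
\emph{1. A convex representation.} Let $\mathbf Z_{ij}$ be independent standard Gaussian vectors in $\mathbb R^2$. For large $l$, consider
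\[
\sum_{i:s_i>0}\ \sum_{j=1}^l\omega_i\Big(\tfrac12\|\mathbf Z_{ij}\|^2-\log\frac{l\omega_i}{s_i}\Big)_+ .
\]
Each summand is nonzero with probability $s_i/(l\omega_i)$, and is then exponential with mean $\omega_i$. Hence the sum converges to $N_s$ in total variation as $l\to\infty$. It is also a convex function of a Gaussian vector. By Ehrhard's inequality and passage to the limit, $v\mapsto\Phi^{-1}(\PP\{N_s\le v\})$ is concave on $[0,\infty)$. This function is finite, continuous and strictly increasing to infinity. Let $\chi$ be its inverse, extended by zero to the left. Then $\chi$ is convex and nondecreasing on $\mathbb R$, and $\chi(Z)$ has the law of $N_s$.

\emph{2. A pointwise bound.} We claim that
\begin{equation}
\chi(\zeta)\le c+(\sqrt y+\zeta/\sqrt2)_+^2\quad\text{for all }\zeta\in\mathbb R.
\label{eq:chi}
\end{equation}
By \eqref{eq:laplace} and the hypothesis, $\Lambda(z)\triangleq\log\mathbb E\,e^{z\chi(Z)}$ satisfies $\Lambda(z)/z\le c+y/(1-z)$ for all nonzero $z<1$.

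For $\zeta>0$ and $0<z<1$, a Gaussian shift and two applications of Jensen's inequality give
\[
\Lambda(z)=\log\mathbb E\,e^{z\chi(Z+\zeta)-\zeta Z-\zeta^2/2}\ge z\chi(\zeta)-\zeta^2/2 .
\]
Thus $\chi(\zeta)\le c+y/(1-z)+\zeta^2/(2z)$, and minimizing over $z$ gives \eqref{eq:chi}. The case $\zeta=0$ follows by continuity.

For $\zeta<0$, let $k\ge0$ be a subgradient of $\chi$ at $\zeta$. If $k=0$, then $\chi(\zeta)=\min\chi=0$. Otherwise, put $z=\zeta/k<0$. The inequality $\chi(Z)\ge\chi(\zeta)+k(Z-\zeta)$ gives $\Lambda(z)\le z\chi(\zeta)-\zeta^2/2$, and hence
\[
\chi(\zeta)\le c+\frac y{1+|z|}-\frac{\zeta^2}{2|z|}.
\]
Let $v=(\sqrt y-|\zeta|/\sqrt2)_+$. By the Cauchy--Schwarz inequality,
\[
y\le(v+|\zeta|/\sqrt2)^2\le(1+|z|)\Big(v^2+\frac{\zeta^2}{2|z|}\Big),
\]
which proves \eqref{eq:chi}.

\emph{3. Comparison with $N_{y'\mathbf e_1}$.} Fix $v\ge0$. Let $\Pi$ and $\Pi'$ be independent Poisson variables with means $y'$ and $v$. Let $\Gamma_j$ be the $j$th arrival time of an independent unit-rate Poisson process, with $\Gamma_0=0$. Then
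\begin{align*}
\PP\{N_{y'\mathbf e_1}\le v\}&=\PP\{\Gamma_\Pi\le v\}=\PP\{\Pi\le\Pi'\}\\
&=\PP\{\Gamma_{1+\Pi'}>y'\}\\
&=\PP\{\|\mathbf Z+\sqrt{2v}\,\mathbf e_1\|^2>2y'\},
\end{align*}
where $\mathbf Z$ is standard Gaussian in $\mathbb R^2$. The last step is the Poisson mixture formula for the noncentral chi-square law. Since $\PP\{\|\mathbf Z\|^2>2y'\}=e^{-y'}=\Phi(-\sqrt{2y})$, inequalities \eqref{eq:np} and \eqref{eq:chi} give
\begin{align*}
\PP\{N_{y'\mathbf e_1}\le v\}&\le\Phi(\sqrt{2v}-\sqrt{2y})\\
&=\PP\{(\sqrt y+Z/\sqrt2)_+^2\le v\}\\
&\le\PP\{N_s\le v+c\}.
\end{align*}
For $v<0$ the left side is zero, so the stochastic order holds.
\end{proof}

\end{document}
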